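# Sampling from Log-Concave Distributions over Polytopes via an Entropic Soft Threshold, with Lower Bounds for Target-Independent Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K\subset\mathbb R^d$ be a polytope with $m$ inequalities inside a ball of radius $R$. Let $f$ be convex and either $\beta$-smooth or $L$-Lipschitz, and write $\kappa=\beta$ or $\kappa=L^2$ accordingly. The soft-threshold Dikin walk of Mangoubi and Vishnoi samples from $\pi\propto e^{-f}$ on $K$ in $O(md+\kappa dR^2)$ steps from a warm start. We determine, for every polytope, how far a different barrier can lower the second term, provided the barrier does not depend on $f$ and keeps their sublevel-set property.

Let $\Lambda$ be the largest sum of the semi-axes of an ellipsoid in $K$. Once $\kappa$ exceeds a threshold set by the inradius, every such reversible walk needs $\Omega(\kappa\Lambda^2/\log m)$ steps for some $f$. Conversely, replacing the quadratic regularizer by a weighted entropy of the slacks gives $O(md+\kappa\Lambda^2)$ steps at the same cost per step. The weights come from one convex program per polytope. On every simplex this improves the second term by a factor of $d$.

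For smooth $f$, again above a threshold, we also prove a lower bound for all reversible chains that move along lines chosen independently of $f$. It loses a further factor $\log^2 d$ and the four longest axes of the ellipsoid.

## 1 Introduction

We study the following sampling problem. The input is a bounded polytope $K=\{x\in\mathbb R^d: a_i^\top x\le b_i,\ i\in[m]\}$ and an oracle for the value of a convex function $f$. The goal is a sample from the density $\pi_f\propto e^{-f}$ on $K$. We assume that $K$ contains a ball of radius $r$ and lies in a ball of radius $R$.

For $f\equiv0$, the Dikin walk mixes in $O(md)$ steps from a warm start [9, 20]. Recent work gives $\tilde O(d^2)$ steps for linear $f$ [2], and $\tilde O(m)$ iterations of a proximal sampler for $f\equiv0$ [5]. In Bayesian inference and private optimization, however, $f$ is a sum of losses over a dataset. Its smoothness and Lipschitz constants grow with the size of the dataset, so the part of the running time that depends on $f$ eventually dominates.

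The work closest to ours is that of Mangoubi and Vishnoi [15]. They add a multiple of $\|x\|^2$ to the log-barrier and obtain $O((md+\kappa dR^2)\log(w/\delta))$ steps to reach total variation error $\delta$ from a $w$-warm start. They ask whether other tractable barriers are faster, and whether the dependence on $R$ can be made polylogarithmic.

Later papers reduce the cost of a step [17] and replace $md$ by $\tilde O(d^2)$ [6]. Jiang and Chen [8] replace $\beta dR^2$ by $\tilde O(\beta d\,\|\mathrm{Cov}\,\pi_f\|)$, which helps on concentrated targets. All of these bounds retain the term $\kappa dR^2$ in the worst case over $f$. Kook and Vempala [10] avoid this term by building a barrier from an explicit description of $f$, which a value oracle does not supply.

In the other direction, [15, Appendix B] gives lower bounds of order $LR$ and $\sqrt\beta R$ on the self-concordance parameter. These do not bound the mixing time. Mixing lower bounds are known for particular proposal families [1, 11, 19]. We know of no earlier bound that identifies the best position-dependent proposal for a given polytope.

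## 2 Our results

Let $\mathcal F$ be either the class of convex $\beta$-smooth functions on $K$, with $\kappa=\beta$, or the class of convex $L$-Lipschitz functions, with $\kappa=L^2$. Norms are Euclidean, $B$ is the unit ball, and $c,C$ denote positive absolute constants. We assume $a_i\ne0$ and write $s_i(x)=b_i-a_i^\top x$.

A distribution $\mu$ is $w$-warm if $\mu\le w\pi_f$. The mixing time $T_{\rm mix}$ is the least number of steps that brings every $4$-warm start within total variation (TV) distance $1/8$ of $\pi_f$. Our bounds are in terms of
$$\Lambda=\Lambda(K):=\max\{\text{sum of the semi-axes of }\mathcal E:\ \mathcal E\subseteq K\text{ a possibly degenerate ellipsoid}\}.$$

A barrier affects a Dikin walk only through the covariance $\Sigma(x)$ of its proposal. We allow any measurable $\Sigma$, and require only the Gaussian form of Property 4.1 in [15].

**Definition.** A covariance field $\Sigma$ on $\mathrm{Int}(K)$ is *admissible* if, for all $x\in\mathrm{Int}(K)$ and all $f\in\mathcal F$,
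$$\mathbb P_{z\sim N(x,\Sigma(x))}\big(z\in K,\ f(z)<f(x)+2\big)\ge\tfrac14 .$$
A chain *uses* $\Sigma$ if each step draws such a $z$ and then either moves to $z$ or stays at $x$.

**Theorem 2.1 (Lower bound for admissible barriers).** *Let $K$ be any polytope as above. Suppose that $\beta\ge C\log^2(m)/r^2$ in the smooth case, or $L^2\ge Cd\log^2(m)/r^2$ in the Lipschitz case. For every admissible $\Sigma$ there is an $f\in\mathcal F$ such that every $\pi_f$-reversible chain using $\Sigma$ has*
$$T_{\rm mix}\ge c\,\kappa\Lambda^2/\log m .$$

**Theorem 2.2 (Sampling via an entropic soft threshold).** *For every $\kappa>0$, Algorithm 1 uses an admissible covariance field. For every $f\in\mathcal F$, it reaches TV error $\delta\le1/2$ from a $w$-warm start in*
$$O\big((md+\kappa\Lambda^2)\log(w/\delta)\big)$$
*steps. Each step takes one evaluation of $f$ and $O(md^{\omega-1})$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. The algorithm needs a precomputed solution of the second-order cone program (1), which depends only on $K$.*

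Since $\Lambda\ge dr$, the hypothesis of Theorem 2.1 implies $\kappa\Lambda^2\ge d^2$. So when $m=O(d)$, the two theorems determine the entire optimal mixing time in this range up to a factor $O(\log m)$.

**Detailed comparison to [15].** Appendix A shows that $\Lambda^2=O(dR^2\log(2m/d))$. For $m=O(d)$, Theorem 2.2 is therefore never worse than [15] by more than a constant factor. It can be much better:

| Polytope | $dR^2$ | $\Lambda^2$ |
|---|---|---|
| Any simplex | $dR^2$ | at most $R^2$ |
| Doubly stochastic $n\times n$ matrices | $(n-1)^3$ | at most $n^2$ |
| Cube $[-1,1]^d$ | $d^2$ | $d^2$ |

On the cube, Theorem 2.1 shows that the quadratic regularizer is nearly optimal. On the standard simplex it needs $\Omega(\beta d)$ steps (Remark 6.3), whereas Algorithm 1 needs $O(d^2+\beta)$.

The factor $\log m$ in Theorem 2.1 cannot be removed in general. Take $\frac12B\subseteq K\subseteq B$ with $m=2^{O(d)}$ and $\kappa$ large. Then $\Lambda\ge d/2$, and the bound of [15] is $O(\kappa d)=O(\kappa\Lambda^2/\log m)$.

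**Beyond Gaussian proposals.** For smooth targets we can drop both admissibility and Gaussianity. A *direction rule* is a Markov kernel $Q$ from $K$ to the unit sphere. A chain *follows* $Q$ if a step from $x$ draws $e\sim Q(x,\cdot)$ and moves to a point of the line $x+\mathbb Re$. That point may be chosen with full knowledge of $f$.

This covers every Metropolis chain whose proposal does not depend on $f$. It also covers hit-and-run with any direction distribution that does not depend on $f$. Let $r_k$ be the largest radius of a $k$-dimensional ball in $K$.

**Theorem 2.3 (Lower bound for target-independent directions).** *Let $5\le k\le d$ and $\beta\ge C\log(m)/r^2$. For every direction rule $Q$ there is a convex $\beta$-smooth quadratic $f$ such that every $\pi_f$-reversible chain following $Q$ has*
$$T_{\rm mix}\ge c\,\frac{\beta k^2r_k^2}{\min(k,\log m)} .$$
*For the best $k$, this is at least $c\beta(\Lambda-4R)_+^2/(\log m\,\log^2d)$.*

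The standard simplex $\{x\ge0,\ \sum_jx_j\le1\}$ has $r_5\ge1/(5+\sqrt5)$ for $d\ge5$. So for $\beta\ge Cd^2\log d$, the optimal mixing time there among all these chains is $\Theta(\beta)$, and Algorithm 1 attains it. Applied to dilates of any polytope with $d\ge5$, the theorem also rules out a polylogarithmic dependence on $R$ for this class of chains.

**Infinity-distance sampling.** Let $f$ be $L$-Lipschitz and $\varepsilon\in(0,1]$. Theorem 2.2 of [16] takes an expected $O(1)$ samples with TV error
$$O\Big(\varepsilon e^{-LR}\big(R(d\log(R/r)+LR)^2/(\varepsilon r)\big)^{-d}\Big)$$
and returns a sample whose density is within a factor $e^{\pm\varepsilon}$ of $\pi_f$ everywhere. The uniform distribution on the inner ball is $(R/r)^de^{2LR}$-warm. Combining these facts with our Theorem 2.2 gives the following.

**Corollary 2.4.** *Given the inner ball and a solution of (1), such a sample can be drawn in an expected*
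$$O\Big((md+L^2\Lambda^2)\big(LR+d\log\tfrac{2R(d+LR)}{r\varepsilon}\big)\Big)$$
*steps of Algorithm 1.*

## 3 Overview of the proofs

**A trace constraint.** Admissibility forces $\operatorname{tr}\Sigma(x)=O(1/\kappa)$. The quadratic regularizer meets this constraint by capping every eigenvalue at $O(1/(\kappa d))$. This is wasteful near a low-dimensional face. There the steps must be short in most directions anyway, and the few long directions could use the whole budget.

**An entropic soft threshold.** The dual of the program defining $\Lambda$ supplies multipliers that turn the slacks into a probability vector $p(x)$. It also supplies a decomposition of the identity, analogous to John's. The decomposition shows that the inverse Hessian of $\sum_ip_i\log p_i$ has trace at most $\Lambda^2$ everywhere. The identity $\sum_ip_i=1$ bounds the corresponding local norm by the cross-ratio distance. These two facts give the term $\kappa\Lambda^2$.

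Entropy is the classical regularizer on the simplex, both in optimization [18] and in gradient-based sampling [7]. Regularizers fitted to the constraint set also appear in private optimization [22]. What is new here is the choice of weights for a general polytope and its near-optimality. Our acceptance and conductance estimates follow the scheme of [9, 20, 15].

**Hiding a thin tube.** Thin cylinders are a standard obstacle to mixing [12]. We concentrate the target near a random segment in the ellipsoid. The difficulty is that the current position reveals information about the direction of the segment, which a position-dependent proposal could exploit.

We therefore measure progress with test functions that ignore the revealed part. For Theorem 2.1, we clip each coordinate to a range in which it reveals nothing. For Theorem 2.3, we use an angle in a random plane.

## 4 Extension to barriers that depend on $f$?

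Our lower bounds concern reversible chains whose proposals or directions are fixed before $f$ is chosen. They are not oracle lower bounds. In particular, they do not apply to the barriers of [10], to gradient-based proposals, or to algorithms that first round $\pi_f$.

They also do not apply to the proximal sampler of [4]. For an $L$-Lipschitz convex function plus $\frac\mu2\|x\|^2$, that method uses $\tilde O(L^2/\mu)$ evaluations, but it must sample a truncated Gaussian in each iteration.

We make no claim that the term $md$ is optimal. Some restriction on $k$ in Theorem 2.3 is necessary, since hit-and-run mixes in one step when $d=1$. We do not know whether the factor $\log^2d$ is necessary.

## 5 Algorithm

The ellipsoid $x_0+SB$ lies in $K$ exactly when $\|S^\top a_i\|\le s_i(x_0)$ for all $i$. The trace of $S$ is at most the sum of its singular values, with equality when $S\succeq0$. Hence $\Lambda$ is the maximum of $\operatorname{tr}S$ over all $(x_0,S)$ satisfying these constraints.

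This program is bounded and strictly feasible, so conic duality gives
$$\Lambda=\min\Big\{\sum_i\mu_ib_i:\ \sum_i\mu_ia_i=0,\ \ \sum_iy_ia_i^\top=I,\ \ \|y_i\|\le\mu_i\ \ \forall i\Big\},\tag{1}$$
and the minimum is attained. Fix a minimizer. Our proof uses only its feasibility, so a feasible point of value $\Lambda'\le2\Lambda$ serves equally well, with $\Lambda'$ in place of $\Lambda$.

Put $p_i(x)=\mu_is_i(x)/\Lambda$. On $K$ these numbers are nonnegative and sum to $1$. Set $\alpha=10^{-4}/d$ and $\eta=1/(100\kappa\Lambda^2)$. Our barrier is $-\alpha^{-1}\sum_i\log s_i+\eta^{-1}\sum_ip_i\log p_i$, and its Hessian is
$$\Phi(x)=\sum_iW_i(x)\frac{a_ia_i^\top}{s_i(x)^2},\qquad W_i(x)=\alpha^{-1}+\eta^{-1}p_i(x).$$
Let $q_x$ be the density of $N(x,\Phi(x)^{-1})$.

> **Algorithm 1 (Dikin walk with an entropic soft threshold).** Starting from $x\in\mathrm{Int}(K)$, repeat:
> 1. Draw $z\sim q_x$.
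> 2. If $z\in\mathrm{Int}(K)$, set $x\leftarrow z$ with probability $\frac12\min\Big\{1,\ \frac{e^{-f(z)}q_z(x)}{e^{-f(x)}q_x(z)}\Big\}$.

This is a lazy Metropolis–Hastings chain, so it is reversible with respect to $\pi_f$.

## 6 Proof of Theorem 2.1

### 6.1 Test functions and the step size

**Lemma 6.1.** *Let $(X_t)$ be a stationary reversible chain with stationary distribution $\pi$, and let $h$ be bounded. Suppose that $\pi(S_+),\pi(S_-)\ge1/4$ and $\inf_{S_+}h-\sup_{S_-}h\ge a>0$. Then*
$$T_{\rm mix}\ge\frac{a^2}{32\,\mathbb E(h(X_1)-h(X_0))^2}.$$

*Proof.* Let $T=T_{\rm mix}$ be finite. The start $\pi(\cdot\mid S_+)$ is $4$-warm, so $\mathbb P(X_T\in S_-\mid X_0\in S_+)\ge1/8$. Thus $\mathbb E(h(X_T)-h(X_0))^2\ge a^2/32$. By the spectral theorem and the inequality $1-\lambda^T\le T(1-\lambda)$ on $[-1,1]$, the left side is at most $T\,\mathbb E(h(X_1)-h(X_0))^2$. ∎

**Lemma 6.2.** *If $\Sigma$ is admissible, then $\operatorname{tr}\Sigma(x)\le16e^4/\kappa$ for all $x$.*

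*Proof.* Apply admissibility to $f=\frac\beta2\|\cdot-x\|^2$ or $f=L\|\cdot-x\|$. This gives $\mathbb P(\kappa\|z-x\|^2<4)\ge1/4$. Therefore
$$\tfrac14e^{-2}\le\mathbb Ee^{-\kappa\|z-x\|^2/2}=\det(I+\kappa\Sigma(x))^{-1/2}\le(1+\kappa\operatorname{tr}\Sigma(x))^{-1/2}.\qquad∎$$

### 6.2 A random target

Take an optimal pair $(x_0,S)$ with $S\succeq0$, and average it with the pair describing the inner ball. After a translation and a rotation, we obtain $DB\subseteq K$, where $D$ is diagonal with entries $D_j\ge r/2$ and $\sum_jD_j\ge\Lambda/2$. In particular,
$$b_i\ge\|Da_i\|\ge r\|a_i\|/2 .$$
For a small constant $c_1$, put $\ell_j=c_1D_j/\sqrt{\log m}$ and $\ell=\sum_j\ell_j$.

Draw the following independently:

- $u_j$ uniform on $[-4\ell_j,4\ell_j]$ and a uniform sign $\epsilon_j$, for each $j\in[d]$;
- $t$ uniform on $[-1,1]$;
- $g\in\mathbb R^d$ with density proportional to $e^{-\beta\|g\|^2/2}$ in the smooth case, and to $e^{-L\|g\|}$ in the Lipschitz case.

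Set $v_j=\epsilon_j\ell_j$ and $X=u+tv+g$. Let $\gamma$ be the density of $X$ given $(u,v)$, and let $f=-\log\gamma$.

The function $f$ is convex by Prékopa's theorem. In the smooth case, $\frac\beta2\|x\|^2-f(x)$ is a log-Laplace transform and hence convex, so $f$ is $\beta$-smooth. In the Lipschitz case, $\gamma$ is a mixture of translates of an $L$-log-Lipschitz density, so $f$ is $L$-Lipschitz. Thus $f\in\mathcal F$, and $\pi_f$ is $\gamma$ conditioned on $K$.

*The noise is small.* Put $\rho=\beta^{-1/2}$ or $\rho=\sqrt d/L$, respectively. The hypothesis gives $\kappa^{-1/2}\le\rho\le r/(\sqrt C\log m)$. In both cases $\|g\|$ has mean at most $\rho\sqrt d$ and variance at most $\rho^2$. The direction $\theta=g/\|g\|$ is uniform, so $\mathbb P(|\langle a,\theta\rangle|>s)\le2e^{-ds^2/2}$ for unit vectors $a$.

By Chebyshev's inequality and a union bound, there is an event $\mathcal G$ of probability at least $1-10^{-5}/d$ on which $|\langle a,g\rangle|=O(\rho\sqrt{\log m})$ for all coordinate vectors and all unit constraint normals $a$. Once $c_1$ is fixed, we take $C$ large enough that $\ell_j\ge\kappa^{-1/2}$ and, on $\mathcal G$,
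$$|g_j|\le\ell_j/48\quad\forall j,\qquad a_i^\top g\le b_i/2\quad\forall i.\tag{2}$$

*The target fits in $K$.* Given $t$, the coordinates of $u+tv$ are independent, symmetric, and bounded by $5\ell_j$. Hoeffding's inequality gives
$$\mathbb P\big(a_i^\top(u+tv)>b_i/2\big)\le m^{-1/(200c_1^2)} .$$
Fix $c_1$ so that $m^{1-1/(200c_1^2)}\le10^{-5}$ for all $m\ge2$. Together with (2), this gives $\mathbb P(X\notin K)\le10^{-4}$. By Markov's inequality,
$$\mathbb P_{u,v}\big(\gamma(K)\ge0.99\big)\ge0.99.\tag{3}$$

### 6.3 Bounding the progress of one step

Let $\mathrm{clip}_j$ be the nearest-point map from $\mathbb R$ to $[-\ell_j,\ell_j]$, and define
$$h(x)=\sum_j\epsilon_j\,\mathrm{clip}_j(x_j).$$
Extend $\Sigma$ by zero outside $\mathrm{Int}(K)$, and draw $Y\sim N(X,\Sigma(X))$. We claim that, averaging over everything,
$$\mathbb E(h(Y)-h(X))^2=O(1/\kappa).\tag{4}$$

Write $\Delta_j=\mathrm{clip}_j(Y_j)-\mathrm{clip}_j(X_j)$, so that $|\Delta_j|\le|Y_j-X_j|$. We split $h(Y)-h(X)=\sum_j\epsilon_j\Delta_j$ into three sums.

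1. *Indices with $|X_j|\le2\ell_j$ and $|g_j|\le\ell_j$.* Given $(t,g)$, the pairs $(X_j,\epsilon_j)$ are independent, with densities proportional to $\mathbf 1\{|X_j-g_j-t\epsilon_j\ell_j|\le4\ell_j\}$. For these indices the indicator equals $1$ for both signs. Their signs are therefore independent and uniform given $(X,Y,t,g)$. So this sum has second moment at most $\mathbb E\|Y-X\|^2$.

2. *Indices with $|X_j|>2\ell_j$.* Here $\Delta_j\ne0$ forces $|Y_j-X_j|>\ell_j$, so $|\Delta_j|\le(Y_j-X_j)^2/\ell_j$. Since $\ell_j\ge\kappa^{-1/2}$, this sum has second moment at most $\kappa\,\mathbb E\|Y-X\|^4\le3\kappa\sup_x(\operatorname{tr}\Sigma(x))^2$.

3. *The remaining indices.* There are none on $\mathcal G$. By Cauchy–Schwarz, this sum has second moment at most $d\,\mathbb P(\mathcal G^c)\sup_x\operatorname{tr}\Sigma(x)$.

Each bound is $O(1/\kappa)$ by Lemma 6.2, which proves (4).

### 6.4 Bounding the mixing time

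Let $H(t)=h(u+tv)$. Almost everywhere,
$$H'(t)=\sum_j\ell_j\mathbf 1\{|u_j+tv_j|<\ell_j\}\in[0,\ell],$$
and this has mean $\ell/4$ for each $t\in[-1,1]$. Thus $H(1/3)-H(-1/3)$ lies in $[0,2\ell/3]$ and has mean $\ell/6$. It is therefore at least $\ell/12$ with probability at least $1/8$.

Combining this with (3), (4) and Markov's inequality, we can fix $(u,v)$ such that
$$H(\tfrac13)-H(-\tfrac13)\ge\tfrac{\ell}{12},\qquad\gamma(K)\ge0.99,\qquad\mathbb E\big[(h(Y)-h(X))^2\mid u,v\big]=O(1/\kappa).$$
By (2), we have $|h(X)-H(t)|\le\ell/48$ on $\mathcal G$. Since $H$ is nondecreasing, the sets
$$S_+=\{h\ge H(\tfrac13)-\tfrac\ell{48}\},\qquad S_-=\{h\le H(-\tfrac13)+\tfrac\ell{48}\}$$
each have $\pi_f$-measure at least $1/3-0.02>1/4$. The values of $h$ on the two sets differ by at least $\ell/24$.

A chain using $\Sigma$ either moves to its proposal or stays put, and $\pi_f\le\gamma/0.99$. So in stationarity $\mathbb E(h(X_1)-h(X_0))^2=O(1/\kappa)$. Lemma 6.1 now gives $T_{\rm mix}=\Omega(\kappa\ell^2)=\Omega(\kappa\Lambda^2/\log m)$. ∎

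**Remark 6.3.** The quadratic regularizer gives $\Sigma(x)\preceq I/(\beta d)$. On the standard simplex, take the linear function $f=M(x_2+\dots+x_d)$. As $M\to\infty$, the law of $x_1$ under $\pi_f$ tends to the uniform law on $[0,1]$. Lemma 6.1 with $h(x)=x_1$ shows that every reversible chain using this covariance has $T_{\rm mix}=\Omega(\beta d)$.

## 7 Proof of Theorem 2.2

### 7.1 Bounding the number of arithmetic operations

Forming $\Phi(z)$ requires the product of a $d\times m$ matrix and an $m\times d$ matrix, which costs $O(md^{\omega-1})$ operations. A Cholesky factorization, at cost $O(d^\omega)$, gives both the determinant and the Gaussian sample. The only new function value in a step is $f(z)$.

### 7.2 Bounding the step size

Write $\|\xi\|_M^2=\xi^\top M\xi$. Suppose the chord of $K$ through $x,y$ has endpoints $x',y'$, in the order $x',x,y,y'$. The cross-ratio distance is
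$$\sigma(x,y)=\frac{\|x-y\|\,\|x'-y'\|}{\|x'-x\|\,\|y-y'\|}.$$
Put $\nu=\sum_iW_i(x)=10^4md+100\kappa\Lambda^2$, which does not depend on $x$.

**Lemma 7.1.** *For $x,y\in\mathrm{Int}(K)$, we have $\kappa\operatorname{tr}\Phi(x)^{-1}\le1/100$ and $\|y-x\|_{\Phi(x)}\le\sqrt\nu\,\sigma(x,y)$.*

*Proof.* Let $G=\sum_i\mu_ia_ia_i^\top/s_i(x)$, so that $\Phi(x)\succeq G/(\eta\Lambda)$. By (1) and Cauchy–Schwarz, all $\zeta,\xi\in\mathbb R^d$ satisfy
$$\langle\zeta,\xi\rangle=\sum_i\langle\zeta,y_i\rangle\langle a_i,\xi\rangle\le\Big(\sum_{i:\mu_i>0}\frac{s_i(x)}{\mu_i}\langle\zeta,y_i\rangle^2\Big)^{1/2}\|\xi\|_G .$$
Hence $G$ is invertible. Taking $\xi=G^{-1}\zeta$ gives $G^{-1}\preceq\sum_{i:\mu_i>0}(s_i(x)/\mu_i)\,y_iy_i^\top$. Since $\|y_i\|\le\mu_i$, we get $\operatorname{tr}G^{-1}\le\sum_i\mu_is_i(x)=\Lambda$. Thus $\operatorname{tr}\Phi(x)^{-1}\le\eta\Lambda^2$, which is the first claim.

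For the second claim, observe that
$$\sigma(x,y)\ge\frac{\|x-y\|}{\min(\|x-x'\|,\|x-y'\|)}=\max_i\frac{|a_i^\top(y-x)|}{s_i(x)} .$$
Square, multiply the $i$th bound by $W_i(x)$, and sum. ∎

### 7.3 Bounding the acceptance probability

Fix $x\in\mathrm{Int}(K)$, and evaluate $W_i$, $s_i$ and $\Phi$ at $x$ unless indicated otherwise. Put
$$n_i=\sqrt{W_i}\,\Phi^{-1/2}a_i/s_i,\qquad\tau_i=\|n_i\|^2 .$$
Then $\sum_in_in_i^\top=I$, so $\tau_i\le1$ and $\sum_i\tau_i=d$.

For $z=x+\Phi^{-1/2}\xi$, let $g_i=\langle n_i,\xi\rangle$ and $t_i=g_i/\sqrt{W_i}$. Then $s_i(z)=(1-t_i)s_i$ and $t_i^2\le\alpha g_i^2$. Suppose that all $|t_i|\le1/2$. Then $z\in\mathrm{Int}(K)$ and
$$M:=\Phi^{-1/2}\Phi(z)\Phi^{-1/2}=\sum_i(1+\Delta_i)n_in_i^\top,\qquad1+\Delta_i=\frac{\theta_i}{(1-t_i)^2}+\frac{1-\theta_i}{1-t_i},$$
where $\theta_i=1/(\alpha W_i)\in(0,1]$. With $c_i=1+\theta_i\le2$, we have
$$c_it_i\le\log(1+\Delta_i)\le\Delta_i\le c_it_i+8t_i^2.\tag{5}$$
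The first inequality follows from concavity of the logarithm. The last follows from $(1-t)^{-2}\le1+2t+8t^2$ and $(1-t)^{-1}\le1+t+2t^2$ for $|t|\le1/2$.

**Lemma 7.2.** *With probability at least $0.99$ over $z\sim q_x$, we have $z\in\mathrm{Int}(K)$ and $q_z(x)\ge q_x(z)/e$.*

*Proof.* Here $\xi\sim N(0,I)$. Since $\mathbb E\sum_it_i^2\le\alpha d$, all $|t_i|$ are at most $1/2$ except with probability $4\alpha d$. Work on this event.

For a unit eigenvector $\zeta$ of $M$, concavity gives $\log(\zeta^\top M\zeta)\ge\sum_i\langle n_i,\zeta\rangle^2\log(1+\Delta_i)$. Summing over an eigenbasis gives $\log\det M\ge\sum_i\tau_i\log(1+\Delta_i)$. By (5),
$$2\log\frac{q_z(x)}{q_x(z)}=\log\det M-\sum_i\Delta_ig_i^2\ \ge\ U-V,$$
where $U=\sum_ic_it_i(\tau_i-g_i^2)$ and $V=8\sum_it_i^2g_i^2$.

We bound the unconditional moments of $U$ and $V$. First, $\mathbb EV\le24\alpha\sum_i\tau_i^2\le24\alpha d$. Next, with $k_i=c_i/\sqrt{W_i}\le2\sqrt\alpha$,
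$$-U=\sum_ik_i(g_i^3-3\tau_ig_i)+2\sum_ik_i\tau_ig_i .$$
Orthogonality of Hermite polynomials yields
$$\mathbb EU^2=6\sum_{i,j}k_ik_j\langle n_i,n_j\rangle^3+4\Big\|\sum_ik_i\tau_in_i\Big\|^2\le24\alpha\sum_{i,j}\langle n_i,n_j\rangle^2+4\sum_ik_i^2\tau_i^2\le40\alpha d .$$
So all $|t_i|\le1/2$, $|U|\le1$ and $V\le1$, except with probability $68\alpha d<0.01$. ∎

Let $P_x$ denote the distribution of one step from $x$.

**Lemma 7.3.** *If $\|y-x\|_{\Phi(x)}\le1/100$, then $\|P_x-P_y\|_{\rm TV}\le1-1/40$.*

*Proof.* First apply the notation above with $z=y$, so that $\|\xi\|\le1/100$. By (5), $|\Delta_i|\le3\sqrt\alpha/100$, and the eigenvalues of $M$ are within this distance of $1$. Hence
$$\mathrm{KL}(q_x\|q_y)=\tfrac12\big(\operatorname{tr}M-d-\log\det M+\xi^\top M\xi\big)\le\tfrac12(9\alpha d+1.01)\cdot10^{-4}.$$
Pinsker's inequality gives $\|q_x-q_y\|_{\rm TV}\le0.01$.

Now draw $z\sim q_x$. We claim that, with probability at least $0.49$, either $z\notin K$ or
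$$f(z)\le\min\{f(x),f(y)\}+1.\tag{6}$$

In the Lipschitz case, Lemma 7.1 gives $L\|y-x\|\le10^{-3}$. It also gives $L\|z-x\|\le1/2$ with probability at least $0.96$. These imply the claim.

In the smooth case, let $N=\|\nabla f(x)\|_{\Phi^{-1}}$. By convexity, $f(y)\ge f(x)-N/100$. The event $\langle\nabla f(x),z-x\rangle\le-N/100$ has probability at least $0.496$. By Lemma 7.1, the event $\frac\beta2\|z-x\|^2\le1$ has probability at least $0.995$. When both hold and $z\in K$, smoothness gives $f(z)\le f(x)-N/100+1$, which implies (6).

Let $A$ be the set of $z\in\mathrm{Int}(K)$ satisfying (6), $q_z(x)\ge q_x(z)/e$ and $q_z(y)\ge q_y(z)/e$. Applying Lemma 7.2 at both $x$ and $y$ gives $q_x(A)\ge0.49-0.01-0.02$. Hence $\int_A\min(q_x,q_y)\ge0.45$.

From either point, a proposal in $A$ is accepted with probability at least $e^{-2}/2$. So $P_x$ and $P_y$ share mass at least $0.45\,e^{-2}/2>1/40$. ∎

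### 7.4 Bounding the conductance

We use two known results.

- **Isoperimetry** [14, Theorem 2.2]. If $\pi$ is log-concave on $K$ and $A_1,A_2,A_3$ is a measurable partition of $K$, then $\pi(A_3)\ge\sigma(A_1,A_2)\,\pi(A_1)\pi(A_2)$.
- **Mixing from conductance** [13, Corollary 1.5]. After $T$ steps from a $w$-warm start, a lazy reversible chain with conductance $\phi$ has TV error at most $\sqrt w(1-\phi^2/2)^T$.

Write $\pi=\pi_f$, and partition $\mathrm{Int}(K)$ into $S_1,S_2$ with $\pi(S_1)\le1/2$. For $i=1,2$, let $A_i$ be the set of points of $S_i$ that leave $S_i$ with probability less than $1/80$. Let $A_3$ be the rest. By reversibility,
$$\int_{S_1}P_x(S_2)\,\pi(dx)\ge\pi(A_3)/160 .$$

If $\pi(A_i)<\pi(S_i)/2$ for some $i\in\{1,2\}$, then $\pi(A_3)\ge\pi(S_1)/2$. Otherwise, note that $\|P_x-P_y\|_{\rm TV}>1-1/40$ for $x\in A_1$ and $y\in A_2$. Lemmas 7.3 and 7.1 then give $\sigma(A_1,A_2)\ge1/(100\sqrt\nu)$, and isoperimetry gives $\pi(A_3)\ge\pi(S_1)/(800\sqrt\nu)$.

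Thus $\phi=\Omega(\nu^{-1/2})$, and $O(\nu\log(w/\delta))$ steps suffice. Finally, (6) with $y=x$ and Lemma 7.2 show that $\Phi^{-1}$ is admissible. ∎

## 8 Proof of Theorem 2.3

### 8.1 A random target

Rescale so that $\beta=1$, and hence $r^2\ge C\log m$. By convexity, $K$ contains the Minkowski average of a $k$-dimensional ball of radius $r_k$ and the inner ball. Translate its center to the origin. Let $E$ be the subspace parallel to the $k$-dimensional ball, and write $\bar x$ for the projection of $x$ onto $E$. Then
$$b_i\ge\tfrac{r_k}2\|\bar a_i\|+\tfrac r2\|a_i\|.\tag{7}$$

Put $\lambda=\min(k,\log m)$ and $\ell=c_1r_k\sqrt{k/\lambda}$, for a small constant $c_1$. Independently draw a uniformly random orthonormal pair $(u,v)$ in $E$, a scalar $t\sim N(0,1)$ and a vector $g\sim N(0,I)$. Set
$$X=\ell(u+tv)+g .$$
Given $(u,v)$, the law of $X$ is $\gamma_{u,v}=N(\ell u,\ I+\ell^2vv^\top)$. Its potential $f$ is a convex $1$-smooth quadratic.

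The direction of $u+tv$ is uniform in $E$. By spherical and Gaussian tail bounds, with probability at least $0.999$ we have, for all $i$,
$$|a_i^\top(u+tv)|=O\big(\sqrt{\lambda/k}\big)\|\bar a_i\|,\qquad|a_i^\top g|=O\big(\sqrt{\log m}\big)\|a_i\| .$$
For $c_1$ small and $C$ large, these bounds and (7) imply $X\in K$. Therefore
$$\mathbb P_{u,v}\big(\gamma_{u,v}(K)\ge0.99\big)\ge0.9.\tag{8}$$
Since $r_k\ge r$, we also have $\ell^2\ge c_1^2Ck$. So we may assume that $\ell/\sqrt k$ exceeds any given absolute constant.

Let $\Pi$ be the projection onto $\mathrm{span}(u,v)$, and let $\vartheta(x)$ be the polar angle of $\Pi x$ in the basis $(u,v)$. Define
$$h(x)=\sin2\vartheta(x),\qquad F(x)=\|\Pi x\|/\|\bar x\|,$$
with both set to zero when $\Pi x=0$. Both functions depend only on the line spanned by $\bar x$.

The law of $h(X)$ given $(u,v)$ is symmetric and depends only on $\ell$. As $\ell\to\infty$ it tends to the law of $2t/(1+t^2)$, which exceeds $1/2$ with probability more than $0.39$. So whenever $\gamma_{u,v}(K)\ge0.99$,
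$$\pi_f(h\ge\tfrac12)\ge\tfrac14,\qquad\pi_f(h\le-\tfrac12)\ge\tfrac14.\tag{9}$$

### 8.2 Bounding the progress along a line

Extend $Q$ arbitrarily outside $K$, and draw $e\sim Q(X,\cdot)$. Let $\hat x=\bar X/\|\bar X\|$. As a measurable function of $(X,e)$, choose a unit vector $n\in E\cap\hat x^\perp$ with $\bar e\in\mathrm{span}(\hat x,n)$.

Almost surely, $\hat x=\cos\chi\;p+\sin\chi\;q$ with $\chi\in(0,\pi/2)$. Here $p$ is a unit vector in $\mathrm{span}(u,v)$, and $q$ is a unit vector orthogonal to that plane. Let $p'$ be the rotation of $p$ by a quarter turn in the oriented plane, and let $q'=-\sin\chi\;p+\cos\chi\;q$. Then $(q',p')$ is an orthonormal pair in $E\cap\hat x^\perp$. Put
$$\tau=\tan\chi,\qquad n_1=\langle n,q'\rangle,\qquad n_2=\langle n,p'\rangle .$$

**Lemma 8.1.** *Every $z\in X+\mathbb Re$ with $F(z)\ge F(X)$ satisfies $(h(z)-h(X))^2\le J$, where*
$$J=\begin{cases}72\,\tau^2\,\dfrac{n_1^2n_2^2}{(1-n_2^2)^2}&\text{if }\tau^2\le\frac18\text{ and }1-n_2^2\ge2\tau^2,\\[2mm]4&\text{otherwise.}\end{cases}$$

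*Proof.* Since $|h|\le1$, only the first case needs proof. Write $\hat z=\bar z/\|\bar z\|=\cos\varphi\;\hat x+\sin\varphi\;n$. Because $\langle n,p\rangle=-n_1\sin\chi$,
$$\Pi\hat z=\cos\chi\,(\cos\varphi-n_1\tau\sin\varphi)\,p+n_2\sin\varphi\;p' .$$
The condition $F(z)\ge F(X)=\cos\chi$ therefore reads
$$(\cos\varphi-n_1\tau\sin\varphi)^2+(1+\tau^2)\,n_2^2\sin^2\varphi\ge1 .$$
Expanding and using $n_1^2+n_2^2\le1$ gives $|\sin\varphi|\,(1-n_2^2-\tau^2)\le2|n_1|\tau$. Hence $|\sin\varphi|\le4|n_1|\tau/(1-n_2^2)$. Finally,
$$|h(z)-h(X)|\le2\,|\sin(\vartheta(z)-\vartheta(X))|=\frac{2|n_2\sin\varphi|}{\|\Pi\hat z\|}\le2\sqrt{1+\tau^2}\;|n_2\sin\varphi| .$$
Substituting the bound on $|\sin\varphi|$ completes the proof. ∎

**Lemma 8.2.** $\mathbb EJ=O(1/(k\ell^2))$.

*Proof.* Given $(X,e)$, the pair $(u,v)$ has density proportional to $\gamma_{u,v}(X)$ with respect to the uniform measure. This law is invariant under all orthogonal maps that fix $\hat x$ and $E^\perp$ pointwise. Such maps preserve $\tau$ and carry $(q',p')$ along with $(u,v)$.

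Consequently, given $(X,e,\tau)$, the pair $(q',p')$ is a uniform orthonormal pair in $E\cap\hat x^\perp$. So $(n_1,n_2)$ is independent of $\tau$ and is distributed as $(G_1,G_2)/\|G\|$, where $G\sim N(0,I_{k-1})$.

Let $Z=\|G\|^2-G_2^2$, a chi-squared variable with $k-2$ degrees of freedom. Since $k\ge5$,
$$\mathbb E\frac{n_1^2n_2^2}{(1-n_2^2)^2}=\mathbb E\frac{G_1^2G_2^2}{Z^2}=\frac{\mathbb E[1/Z]}{k-2}=\frac1{(k-2)(k-4)} .$$

Next, $1-n_2^2$ has law $\mathrm{Beta}(\frac{k-2}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{k-2}2,1)$, because the ratio of their densities is increasing. So for $\tau^2\le1/8$,
$$\mathbb P(1-n_2^2<2\tau^2\mid\tau)\le(2\tau^2)^{(k-2)/2}\le2^{5-k}\tau^2 .$$
These two estimates give
$$\mathbb EJ\le4\,\mathbb P(\tau^2>\tfrac18)+O(k^{-2})\,\mathbb E\min(\tau^2,1).\tag{10}$$

Now $\tau=\|\bar g-\Pi g\|/\|\Pi X\|$ and $\|\Pi X\|\ge\ell-\|\bar g\|$. So if $\|\bar g\|\le\ell/4$, then $\tau\le4\|\bar g\|/(3\ell)\le1/3$. Since $\ell\ge8\sqrt k$, Gaussian concentration gives
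$$\mathbb P(\|\bar g\|>\ell/4)\le e^{-\ell^2/128}=O(\ell^{-4})=O(1/(k\ell^2)).$$
This bounds the first term of (10). It also gives $\mathbb E\min(\tau^2,1)=O(k/\ell^2)$, which bounds the second. ∎

### 8.3 Bounding the mixing time

By (8), Lemma 8.2 and Markov's inequality, we can fix $(u,v)$ with $\gamma_{u,v}(K)\ge0.99$ and $\mathbb E[J\mid u,v]=O(1/(k\ell^2))$.

Let $(X_0,X_1)$ be a stationary step of any $\pi_f$-reversible chain following $Q$. This pair is exchangeable, so at the cost of a factor $2$ we may count only the steps on which $F$ does not decrease. By Lemma 8.1 and $\pi_f\le\gamma_{u,v}/0.99$,
$$\mathbb E(h(X_1)-h(X_0))^2\le2\,\mathbb E\big[(h(X_1)-h(X_0))^2\,\mathbf 1\{F(X_1)\ge F(X_0)\}\big]\le\tfrac2{0.99}\,\mathbb E[J\mid u,v].$$
Lemma 6.1 and (9) give $T_{\rm mix}=\Omega(k\ell^2)=\Omega(k^2r_k^2/\lambda)$. Undoing the scaling proves the first claim.

For the second claim, the $k$th longest semi-axis of an ellipsoid in $K$ is at most $r_k$, and $r_k\le R$. Hence
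$$\Lambda\le\sum_{k=1}^dr_k\le4R+\log d\cdot\max_{k\ge5}kr_k .\qquad∎$$

## Appendix A: Bounds on $\Lambda$

**General polytopes.** We use a standard argument; compare [3]. Center a ball of radius $r_k$ at the origin of a $k$-dimensional subspace $E$, so that $b_i\ge r_k\|\bar a_i\|$. Let $t=\sqrt{2\log(2m/k)}$ and
$$A=\{x\in E:\ |a_i^\top x|\le t\|\bar a_i\|\ \ \forall i\}.$$

Šidák's inequality [21] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $A$ has standard Gaussian measure at least $(1-k/(2m))^m\ge e^{-k}$.

The ball of radius $\sqrt k/5$ has measure at most $(e/25)^{k/2}<e^{-k}$. Hence $A$ contains a point of norm at least $\sqrt k/5$. Since $(r_k/t)A$ is a symmetric subset of $K$, we obtain $r_k\le5Rt/\sqrt k$. Summing over $k$ gives
$$\Lambda\le\sum_kr_k=O\big(R\sqrt{d\log(2m/d)}\big).$$

**Simplices.** Center the enclosing ball at the origin, so that the vertices satisfy $\|v_i\|\le R$. Scale the inequalities so that the $s_i$ are the barycentric coordinates. The identities $\sum_is_i(x)=1$ and $\sum_is_i(x)v_i=x$ show that $\mu_i=R$, $y_i=-v_i$ is feasible in (1), with value $R$.

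Thus $\Lambda\le R$. With these weights no preprocessing is needed, and the regularizer is the negative Shannon entropy of the barycentric coordinates.

**Doubly stochastic matrices.** This polytope has $d=(n-1)^2$ and $R^2=n-1$. It lies in the simplex $\{x\ge0,\ \sum_{i,j}x_{ij}=n\}$, whose vertices have norm $n$. Since $\Lambda$ is monotone under inclusion, $\Lambda\le n$.

**The cube.** The unit ball gives $\Lambda\ge d$. Conversely, the constraints force every row of $S$ to have norm at most $1$, so $\operatorname{tr}S\le d$.
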